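# A Delocalization Transition for the Bethe Hessian on the Poisson Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering with the Bethe Hessian $H(r)$ rests on a picture of its uninformative spectrum: on a sparse random graph of mean degree $c$, the bulk should stay away from zero for $r>\sqrt c$ and touch zero at $r=\sqrt c$. We study the spectrum near zero for every $c>1$ and $r\ge\sqrt c$ on the Poisson Galton–Watson tree, the local limit of Erdős–Rényi graphs and of block models with equal expected degrees. There is no gap. The absolutely continuous spectrum reaches zero if and only if $r\le c$. As $r\downarrow c$, it begins at $(1+o(1))(c-1)^2(c+1)c^{-2}(r-c)$, with a nonempty singular spectrum below. What distinguishes $r=\sqrt c$ is the density of states: it has a square-root edge there, and a Lifshitz tail for every larger $r$. We do not determine whether the singular spectrum is pure point.

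---

Saade, Krzakala and Zdeborová [1] proposed to cluster a sparse graph using the negative eigenvalues of
$$H(r)=(r^2-1)\mathbb 1-rA+D,\tag{1}$$
where $A$ is the adjacency matrix and $D$ the degree matrix. The informative part of their picture has since been proved. In block models with common expected degree $c>1$, the negative outliers at $r=\pm\sqrt c$ count the detectable directions [2,3], and their eigenvectors give weak recovery down to the Kesten–Stigum threshold [4].

The other part concerns the bulk. Section III of [1] argues that, for $r>\sqrt c$, the cavity equations have a real stable solution at small energies, so that the spectral density vanishes around zero. This is offered as an independent justification for the choice $r=\sqrt c$.

We show that in the limit of large graphs this solution is real near zero only when $r>c$. For $\sqrt c<r\le c$, resonances between rare, distant regions fill the presumed gap with extended states. Just above $r=c$ these states detach from zero, and we locate their edge to leading order. To our knowledge, no transition between singular and absolutely continuous spectrum had been located for an operator determined by a Poisson tree. The main difficulty is that the disorder is discrete, whereas the usual methods need a random potential with a density.

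Section I states the results. Section II sets up the cavity recursion and discusses earlier work. Section III computes the density of states. Section IV shows that the tree itself supplies the missing density, and Section V establishes the two phases.

## I. The bottom of the spectrum of the Bethe Hessian

Fix $c>1$. Let $T$ be the Galton–Watson tree with root $o$ and Poisson($c$) offspring, and let $q$ be its extinction probability. Recall that $cq<1$. On a tree, $H(r)$ and $H(-r)$ are unitarily equivalent, so we take $r>1$.

The operator $H(r)$ on $T$ is almost surely essentially self-adjoint on finitely supported functions, and it is nonnegative. Let $\nu_r$ be its expected spectral measure at the root. This is the limiting eigenvalue distribution of (1) for Erdős–Rényi graphs and for block models whose groups all have expected degree $c$; see [5, Lemma 3.1] and [6].

Write $G(\lambda)=\langle\delta_o,(H(r)-\lambda)^{-1}\delta_o\rangle$. Call a real energy $\lambda$ *extended* if $\operatorname{Im}G(\lambda+i0)>0$ with positive probability. Almost surely on the event that $T$ is infinite, the absolutely continuous spectrum is the essential closure of the set of extended energies (Sec. II A). Define
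$$\lambda_*(r)=\frac{(r^2-1)(r^2-c)}{r^2}\,\log\frac rc .\tag{2}$$

**Theorem 1.** *Let $c>1$, let $I\subset(\sqrt c,\infty)$ be compact, and let $0<\varepsilon<1$. There is $\lambda_0>0$ such that, for every $r\in I$ and almost every $\lambda\in(0,\lambda_0)$:*

1. *if $\lambda<(1-\varepsilon)\lambda_*(r)$, then $\lambda$ is not extended;*
2. *if $\lambda>(1+\varepsilon)\lambda_*(r)$, then $\lambda$ is extended.*

For $\sqrt c<r\le c$ we have $\lambda_*\le0$, so a whole interval $[0,\lambda_0]$ lies in the absolutely continuous spectrum. For $r$ slightly above $c$ both cases occur, and
$$\lambda_*(r)\sim\frac{(c-1)^2(c+1)}{c^2}\,(r-c).$$

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most one.

**Theorem 2.** *Let $c>1$ and let $\lambda\downarrow0$.*

1. *If $r>\sqrt c$, then*
$$\nu_r([0,\lambda])=\exp\Big(-\lambda^{-1}\,r^{(2+o(1))\log^*(1/\lambda)}\Big).$$
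*Almost surely on infinite trees, zero is an accumulation point of the spectrum.*
2. *If $r=\sqrt c$, then*
$$\nu_r([0,\lambda])\sim\frac2{3\pi}\Big(\frac{\lambda}{c-1}\Big)^{3/2},$$
*and every interval $(0,\lambda)$ contains a set of extended energies of positive measure.*

**Corollary.** *Let $c>1$ and $r\ge\sqrt c$. Almost surely on infinite trees, zero belongs to the absolutely continuous spectrum of $H(r)$ if and only if $r\le c$.*

## II. The cavity recursion and relation to previous works

### A. The recursion

Let $N_v$ be the number of children of $v$. Sums over $j$ run over children. The cavity Green functions of [1] satisfy
$$\Delta_v=\Big(r^2+N_v-\lambda-r^2\sum_j\Delta_j\Big)^{-1}.$$
Set $s=r^{-2}$, $\zeta=s\lambda$ and $y_v=1-s/\Delta_v$. Then
$$y_v=\zeta+\sum_j\phi(y_j),\qquad \phi(y)=\frac{sy}{1-y},\qquad G=\frac{s}{1-s-y_o}.\tag{3}$$
We write $y=y_o$. Each $y_v$ is analytic on $\mathbb C\setminus[0,\infty)$ and is the limit of its values on truncated trees. It is nonpositive for $\zeta<0$. For $\operatorname{Im}\zeta>0$ it lies in the upper half-plane, and
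$$\operatorname{Im}y_v=\operatorname{Im}\zeta+\sum_j|\phi'(y_j)|\operatorname{Im}y_j .\tag{4}$$

For almost every real $\zeta$, almost surely all $y_v$ have finite nontangential limits different from $1$ and $1-s$. Positive values of $\zeta$ are always taken in this set.

At such a point, $\operatorname{Im}y_v=0$ exactly when this holds for every child. Hence $\mathbb P(\operatorname{Im}y=0)$ is a fixed point of $x\mapsto e^{c(x-1)}$, and equals $q$ or $1$. At an extended energy, therefore, $\operatorname{Im}G>0$ almost surely on infinite trees. Fubini's theorem gives the description of the absolutely continuous spectrum in Sec. I at the root, and unimodularity [7] extends it to every vertex.

Along a descending path $o=v_0,\dots,v_n$, write $y_k=y_{v_k}$ and
$$y_k=V_k+\phi(y_{k+1}).\tag{5}$$
The *side term* $V_k$ is the root value of the *side tree*, which consists of $v_k$, its other children and their descendants.

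We use the Poisson *path formula*: the expectation of a sum over paths of length $n$ is $c^n$ times the expectation for a single path whose side trees and terminal subtree are independent copies of $T$. In particular, the $V_k$ are then independent copies of $y$.

The recursion (5) can be reversed. With $t_k=1-s-y_k+V_k$, substitution gives
$$y_{k+1}=1-s-\phi(t_k),\qquad t_{k+1}=V_{k+1}+\phi(t_k),\qquad \phi'(y_{k+1})\,\phi'(t_k)=1.\tag{6}$$
The map $\phi$ has an attracting fixed point at $0$ and a repelling one at $1-s$. Equation (6) exchanges their roles.

Let $Z_k$ be the size of generation $k$, so that $\|Z_k\|_p\le C_pc^k$ for every $p$. When $cs<1$, choose $s_1\in(s,1/c)$ and put
$$S=\sum_ks^kZ_k,\qquad \tilde S=\sum_ks_1^kZ_k .$$
Both have all moments, and $\mathbb ES=(1-cs)^{-1}$. For $\zeta<0$, induction in (3) gives $\zeta S\le y\le0$.

### B. Relation with the Anderson model on trees

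The argument of [1] applies the implicit function theorem on a fixed graph, and the resulting neighborhood of zero is not uniform in the graph. Its stability condition $c/r^2<1$ expresses square summability of the Green function on the tree. The relevant condition turns out to be summability, $c/r<1$.

For the Anderson model on a regular tree, this distinction goes back to Abou-Chacra, Anderson and Thouless [8]. Aizenman and Molchanov introduced fractional moments to prove localization [9]. Aizenman and Warzel proved delocalization by resonances, including inside Lifshitz tails [10]. Sections V A and V B adapt these two mechanisms, and Sec. V C adapts the Lyapunov exponent argument of Aizenman, Sims and Warzel [11].

Mobility edges have been established on regular trees of large degree [12] and for Lévy matrices [13], both with continuously distributed disorder. For the adjacency operator of the Poisson tree, Arras and Bordenave obtained absolutely continuous spectrum when $c$ is large [14]. Alt, Ducatez and Knowles found localized and delocalized phases in Erdős–Rényi graphs of logarithmic degree [15]. Lifshitz tails for the Laplacian, which is the case $r=1$, are studied in [16].

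Section IV uses the classical correspondence between complex energies and Cauchy variables [17]. Its Fourier estimate proceeds by linearization at an intermediate scale, in the spirit of Kaufman [18].

## III. The spectral density near zero

### A. The Lifshitz tail

We prove Theorem 2(1). On a finite tree, direct multiplication shows that $H(r)^{-1}=K/(r^2-1)$, where $K_{vw}=r^{-d(v,w)}$.

*Lower bound.* Testing $K$ on the indicator of generation $h$ gives $\|K\|\ge s^hZ_h$. A finite tree therefore has an eigenvalue at most $\lambda$ if
$$Z_h\ge Y:=(r^2-1)s^{-h}/\lambda.$$
Let $a_0=1$ and $a_{j+1}=e^{\sqrt{a_j}}$, and take for $h$ the first index with $a_h\ge\lambda^{-2}$. Then $h=\log^*(1/\lambda)+O(1)$ and $Y\le a_h$.

Prescribe $Z_{h-j}=\lceil Y/a_j\rceil$ for $0\le j\le h$, and $Z_{h+1}=0$. Since $\mathbb P(\mathrm{Poi}(cm)=n)\ge e^{-cm}(m/n)^n$, this event has probability at least
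$$\exp\Big(-Ch-CY\sum_ja_j^{-1}\log(2a_{j+1})\Big)\ge e^{-C'Y}.$$
By unimodularity, $\nu_r([0,\lambda])$ is at least this probability divided by the number of vertices, which is $O(Y)$. This gives the lower bound.

*Upper bound.* On a finite rooted subtree, let $k_x(v)=r^{-d(x,v)}$ if $v$ is $x$ or a descendant of $x$, and $k_x(v)=0$ otherwise. Then
$$K=k_ok_o^{\mathsf T}+(1-s)\sum_{x\ne o}k_xk_x^{\mathsf T}.$$
Put $\varrho=\sqrt{s/s_1}$ and $\Sigma_x=\sum_{w\in T}s_1^{d(x,w)}$. By Cauchy–Schwarz,
$$\langle k_x,f\rangle^2\le\Sigma_x\sum_{v:\,k_x(v)\neq0}\varrho^{2d(x,v)}f(v)^2.$$
Consequently
$$K\preceq\operatorname{diag}(U),\qquad U_v=(1-\varrho)^{-1}\sup_x\varrho^{d(x,v)}\Sigma_x .$$
So $H(r)\succeq(r^2-1)/U$ on finite subtrees, and hence on $T$.

The spectral subspace for $[0,\lambda]$ thus contains no nonzero function supported on $\{U<(r^2-1)/\lambda\}$. On a unimodular tree, equivariant subspaces with trivial intersection have von Neumann dimensions summing to at most one [7, Sec. 5]. Together with mass transport, this gives
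$$\nu_r([0,\lambda])\le\mathbb P\Big(U_o\ge\frac{r^2-1}\lambda\Big)\le\sum_k\mathbb E\Big[Z_k;\ \tilde S\ge\frac{\varrho^{-k}}{C\lambda}\Big].\tag{7}$$

The function $\Lambda(t)=\log\mathbb Ee^{t\tilde S}$ satisfies $\Lambda(t)=t+c(e^{\Lambda(s_1t)}-1)$. Induction on the depth gives $\Lambda(t)\le2t/(1-cs_1)$ for $t\le t_0$. The numbers $\Lambda_k=\Lambda(t_0s_1^{-k})$ then obey $\Lambda_{k+1}\le Ce^{\Lambda_k}$, so $\Lambda_k\le x$ for some $k=\log^*x-O(1)$. Chernoff's bound yields
$$\mathbb P(\tilde S\ge x)\le\exp\big(-xs_1^{-\log^*x}/C\big)$$
for large $x$. Apply Cauchy–Schwarz in (7), and let $s_1\downarrow s$. This gives the upper bound.

*Infinite trees.* Consider two adjacent vertices carrying $n$ leaves each. For this tree, $K$ has two eigenvalues of order $n$. An infinite $T$ almost surely contains it as a pendant subtree, and the attaching edge changes the compression of $H(r)$ by rank one. By interlacing, the spectrum has infimum zero. Since $\nu_r(\{0\})=0$, zero is an accumulation point. ∎

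### B. The square-root edge

Let $cs=1$, $\zeta=-t<0$, $a=-y$ and $m=\mathbb Ea$. Then $a=t+s\sum_ja_j/(1+a_j)$. The first three cumulants of this compound Poisson variable give
$$\mathbb E\frac{a^2}{1+a}=t,\qquad \operatorname{Var}a=s\,\mathbb E\frac{a^2}{(1+a)^2},\qquad \mathbb E(a-m)^3\le s^2\,\mathbb Ea^3.$$
The first relation and Jensen's inequality show that $m\to0$. The other two give $\mathbb Ea^3\le Cm^3$ and $\mathbb Ea^2=m^2/(1-s)+O(m^3)$. Hence
$$m\sim\sqrt{(1-s)t},\qquad \|a\|_3\le Cm.\tag{8}$$

By (3),
$$\mathbb EG(-u)=(c-1)^{-1}-(1+o(1))(c-1)^{-3/2}\sqrt u\qquad(u\downarrow0).$$
Equivalently, the Stieltjes transform of $x^{-1}\nu_r(dx)$ at $-u$ is asymptotic to $(c-1)^{-3/2}u^{-1/2}$. Karamata's theorem [19, Theorem 1.7.4] gives
$$\int_0^\lambda x^{-1}\nu_r(dx)\sim\frac2\pi(c-1)^{-3/2}\sqrt\lambda.$$
Integration by parts gives the asymptotics in Theorem 2(2). ∎

## IV. Regularity of the cavity messages

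In this section and in Secs. V A and V B, $r$ ranges over $I$. We take $s_1=(s+1/c)/2$ and fix $q_1\in(q,1/c)$. Constants are uniform in $r\in I$ and in small $\zeta$ unless stated otherwise.

### A. Concentration implies regularity

**Lemma 3.** *There are $M,\delta_0>0$ with the following property. Suppose that $\operatorname{Im}\zeta\ge0$, $0<|\zeta|\le\delta_0$, and $\mathbb P(|y-\zeta S|>\delta_0|\zeta|)\le\delta_0$.*

1. *There is a Borel set $\mathcal R\subset\{z:|z|\le M|\zeta|\}$ with $\mathbb P(y\notin\mathcal R)\le q_1$ and*
$$\mathbb P(y\in\mathcal R,\ |y-\xi|\le h)\le Mh/|\zeta|\qquad(h>0,\ \operatorname{Im}\xi\le0).\tag{9}$$
2. *If $y$ is almost surely real, the law of a sum of five independent copies of $\phi(y)$ dominates a positive multiple of Lebesgue measure on a subinterval of $[-M|\zeta|,M|\zeta|]$ of length $|\zeta|/M$.*

*Proof.* **A real recursion.** Let $\mathrm{Ca}(z)$ be the law of $\operatorname{Re}z+\mathsf C\operatorname{Im}z$, where $\mathsf C$ is a standard Cauchy variable. The parameters add under convolution, and $\phi$ maps $\mathrm{Ca}(z)$ to $\mathrm{Ca}(\phi(z))$.

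By Kolmogorov extension, given $T$ there are real variables satisfying
$$x_v=\xi_v+\sum_j\phi(x_j),\qquad x_v\sim\mathrm{Ca}(y_v),$$
where the $\xi_v$ are independent with law $\mathrm{Ca}(\zeta)$. The decorated subtrees below the children of $v$ are independent copies of the whole decorated tree, and are independent of $\xi_v$. Put $X_v=x_v/|\zeta|$.

**A self-similar part of the law.** Choose in turn a small $\epsilon>0$, large constants $m,K,R$, and a small $\delta_0$. Call $v$ *tame* if its first $m$ generations satisfy these conditions:

- They contain at most $K$ vertices, and at most $s^{-m}/3$ in the last generation.
- In the last generation, $|X_w|\le R$.
- Above the last generation, $|\xi_w|\le R|\zeta|/(3K)$.

Since $cs<1$, the hypothesis lets us make the probability of tameness at least $1-\epsilon/2$. For a tame root,
$$X_o=\sum_{|w|<m}s^{|w|}\frac{\xi_w}{|\zeta|}+s^m\sum_{|w|=m}X_w+O(|\zeta|),\tag{10}$$
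where the error is bounded in $C^2$ as a function of the $X_w\in[-R,R]$. In particular, $|X_o|\le R$.

Let $\mathcal G_0=\{|X_o|\le R\}$. Let $\mathcal G_{k+1}$ be the event that $o$ is tame and that some five siblings in generation $m$ satisfy $\mathcal G_k$ in their own subtrees. These events decrease. Call $o$ *good* on their intersection.

Suppose $\mathbb P(\mathcal G_k)\ge(1-q)/2$. Since $Z_{m-1}\to\infty$ on survival, five such siblings exist with probability at least $1-q-\epsilon/2$ when $m$ is large. By induction,
$$\mathbb P(o\text{ is good})\ge1-q-\epsilon.$$

A vertex is good exactly when it is tame and there are five good siblings $m$ generations below it. Goodness of these five already implies the bound that tameness requires of their values. Let $X$ have the law of $X_o$ given that $o$ is good. Selecting the five siblings without looking at their values, we obtain
$$X\overset{d}=\Phi(X_1,\dots,X_5),$$
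where the $X_i$ are independent copies of $X$ and $\Phi$ is an independent random map. By (10), it maps $[-R,R]^5$ into $[-R,R]$, with
$$s^m/2\le\partial_i\Phi\le1/2,\qquad |\partial_i\partial_j\Phi|\le s^m/4.$$

The variance of $X$ is bounded below. Indeed, $X_o$ is close in probability to $S(\cos\arg\zeta+\mathsf C\sin\arg\zeta)$, which is nonconstant on survival. By compactness in $r$ and $\arg\zeta$, there is $\sigma>0$ such that this variable has mass at least $\sigma$ on survival outside every interval of length $\sigma$. Goodness exhausts survival up to probability $\epsilon$, and we take $\epsilon<\sigma/4$.

**Fourier decay.** Let $\mathcal K$ be the class of $C^2$ functions on $[-R,R]$ with $f'>0$ and $|f''|\le f'$. For such a function, $f'$ varies by a factor of at most $e^{2R}$. Set
$$\omega(t)=\sup\{|\mathbb Ee^{if(X)}|:\ f\in\mathcal K,\ f'(0)\ge t\}.$$

Freezing four arguments of $\Phi$ gives a random map $g$ with $X\overset d=g(X)$. Composition on the right with $g$ preserves $\mathcal K$. Compose with independent copies of $g$ until the derivative at zero first falls to a level $\ell\le f'(0)$. This is a bounded stopping time, and it gives
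$$f(X)\overset d=\tilde f(X),\qquad \tilde f\in\mathcal K,\qquad \ell/C\le\tilde f'(0)\le\ell,\tag{11}$$
with $\tilde f$ independent of $X$. Take a constant $\ell$ so small that $\tilde f$ has oscillation at most one. The variance bound then gives $\omega(1)\le1-1/C$.

Now let $\tau=f'(0)$ be large. Use (11) to represent $X_i$ as $f_i(X_i')$ with $f_i'(0)\asymp\tau^{-2/3}$. Conditionally on $\Phi$ and the $f_i$, Taylor's formula gives
$$f(\Phi(X_1,\dots,X_5))=\text{const}+\sum_{i=1}^5\tau_if_i(X_i')+O(\tau^{-1/3}),\qquad\tau_i\asymp\tau.$$
The five terms are independent. Each $\tau_if_i$ belongs to $\mathcal K$ and has derivative of order $\tau^{1/3}$. For large $t$, therefore,
$$\omega(t)\le\omega(t^{1/4})^5+Ct^{-1/3}.$$

Iterating first shows that $\omega(t)\to0$, uniformly in the parameters. Next, $\tilde\omega(t)=\max(2\omega(t),t^{-1/4})$ satisfies
$$\tilde\omega(t)\le\max\big(\tilde\omega(t^{1/4})^5,\ t^{-1/4}\big).$$
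Each passage from $t^{1/4}$ to $t$ thus multiplies the exponent $-\log\tilde\omega(t)/\log t$ by at least $5/4$, until it reaches $1/4$. Hence $\omega(t)\le Ct^{-1/4}$.

**Conclusion.** The sum $\sum_{i\le5}\phi(|\zeta|X_i)/|\zeta|$ has characteristic function $O(|t|^{-5/4})$. Its density therefore has bounded support, a uniform bound and a uniform modulus of continuity. This proves part 2.

Because the five vertices are siblings, $\Phi$ is a function of that sum, with derivative bounded below. So $X$ also has a bounded density. Let $\mathcal R$ consist of the points $z$ with $|z|\le M|\zeta|$ and $\mathbb P(o\text{ good}\mid y=z)\ge\epsilon$. For $M$ large and $\epsilon$ small,
$$\mathbb P(y\notin\mathcal R)\le\frac{q+\epsilon}{1-\epsilon}+\epsilon\le q_1.$$
If $y\in\mathcal R$ and $|y-\xi|\le h$ with $\operatorname{Im}\xi\le0$, then $\operatorname{Im}y\le h$. With conditional probability at least $\epsilon/2$, the root is then good and $|x_o-\operatorname{Re}\xi|\le(1+2/\epsilon)h$. The density bound for $X$ gives (9). ∎

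### B. Regularity implies concentration

Put $\theta=|\zeta|^{1/2}$. Fix $\delta>0$ such that $|\phi'|\le s_1$ on the disc of radius $2\delta$.

Define $\hat y_v$ by the recursion (3), followed at each vertex by projection onto the disc of radius $\theta$. As $cs_1<1$, this recursion is a contraction in $L^1$. Its solution is continuous in $\zeta$ in $L^1$, and the value before projection has modulus at most $|\zeta|\tilde S$. The projection therefore acts at a given vertex with probability $O(|\zeta|^{20})$. Since $\phi(y)=sy+O(y^2)$,
$$\mathbb E|\hat y-\zeta S|\le C|\zeta|^2.\tag{12}$$
For $\zeta>0$ we have $\hat y\in[\zeta,\theta]$.

**Proposition 4.** *For all sufficiently small $\zeta\neq0$ with $\operatorname{Im}\zeta\ge0$,*
$$\beta(\zeta):=\mathbb E\min(|y-\hat y|,\delta)\le|\zeta|^{10}.$$
*In particular, Lemma 3 applies at all these points.*

*Proof.* For $\zeta<0$, both $y$ and $\hat y$ are nonpositive, and $|\phi'|\le s$ on the negative axis. The $L^1$ contraction gives $\beta=O(|\zeta|^{20})$.

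The function $\beta$ is continuous along each upper semicircle, up to the positive boundary values. It thus suffices to prove, for $\operatorname{Im}\zeta>0$, that $\beta\le|\zeta|^{10}$ implies $\beta\le\frac12|\zeta|^{10}$. Under this assumption, (12) lets us apply Lemma 3.

Put $d_v=|y_v-\hat y_v|$, and call $v$ *wild* if $d_v>\delta$. The two recursions give
$$\beta\le cs_1\beta+c\delta\,\mathbb P(o\text{ wild})+C|\zeta|^{20}.\tag{13}$$
Call a wild vertex a *source* if it has no wild child, or if it has a wild child whose side term exceeds $2\theta$ in modulus.

In the first case, unless the projection acts, $\sum_jd_j>\delta/s_1$ while every $d_j\le\delta$. This forces $\sum_{j\ne j'}d_jd_{j'}\ge1/C$, which has probability at most $C\beta^2$ by Markov's inequality. The second case has probability at most $C\beta^2/\theta$ by the path formula. Hence
$$\mathbb P(o\text{ is a source})\le C\beta^2/\theta+C|\zeta|^{20}.\tag{14}$$

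A wild root has $|y_o|>\delta/2$. Following wild children gives a path with side terms at most $2\theta$, which either ends at a source or is infinite. We claim that, for any fixed terminal value $y_n$ in the upper half-plane and independent side terms,
$$\mathbb P\big(|y_0|>\delta/2,\ |V_k|\le2\theta\text{ for all }k<n\big)\le C|\zeta|^{-1}(n+1)\max(s_1,q_1)^n.\tag{15}$$

On this event, the reversed orbit $t_k$ in (6) starts at distance at least $\delta/4$ from the repelling point $1-s$. Translations of size $2\theta$ are uniformly close to the identity on the Riemann sphere. The orbit therefore enters the disc of radius $\delta$ in a bounded number $k_0$ of steps, and stays there.

Let $t_k^0$ be the orbit with the same side terms started from $t^0_0=V_0$. Then $|t_k-t_k^0|\le Cs_1^k$ for $k\ge k_0$. By (5) and (6), for $k_0<k<n$,
$$|V_k-\xi_k|\le Cs_1^k,\qquad \xi_k=1-s-\phi(t^0_{k-1})-\phi(y_{k+1}).$$
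The point $\xi_k$ lies in the closed lower half-plane and does not depend on $V_k$.

Split according to the largest $k<n$ with $V_k\in\mathcal R$. By (9), each $k>k_0$ contributes at most $C|\zeta|^{-1}s_1^kq_1^{n-1-k}$. The remaining cases contribute at most $Cq_1^n$. This proves (15).

Since $cs_1<1$ and $cq_1<1$, the bound (15) is summable against $c^n$. Infinite paths are therefore excluded, and
$$\mathbb P(o\text{ wild})\le C|\zeta|^{-1}\,\mathbb P(o\text{ is a source}).$$
Now (13) and (14) give $\beta\le C|\zeta|^{-3/2}\beta^2+C|\zeta|^{19}\le\frac12|\zeta|^{10}$. ∎

For small $\zeta>0$, Proposition 4 and (12) imply
$$\mathbb P(|y-\hat y|>\zeta^2)\le\zeta^8,\qquad \mathbb E\big[|y|;\,|y|\le2\theta\big]=\frac{\zeta}{1-cs}+O(\zeta^2).\tag{16}$$

## V. The two phases

Put $b=((1-s)(1-cs))^{-1}>1$. Definition (2) then reads
$$\log(r/c)=b\,\zeta\,\lambda_*/\lambda.\tag{17}$$

### A. Below the transition

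We prove Theorem 1(1). Let $\zeta>0$ be small, and put $\alpha=1-\zeta^2$.

Iterate (4) $n$ times. Subadditivity of $x\mapsto x^{\alpha/2}$ and the path formula give
$$\mathbb E\Big(\frac{\operatorname{Im}y}{|1-y-i|^2}\Big)^{\alpha/2}\le c^n\,\mathbb E\,\Pi_n^{\alpha/2},\qquad \Pi_n=w_n\prod_{k=0}^{n-1}\frac s{|1-y_k|^2}.\tag{18}$$
Here $w_k=\operatorname{Im}y_k/|1-y_k|^2$, and the $y_k$ follow (5) except that $i$ is added to $V_0$. We will show that the right side of (18) is summable in $n$. We may assume $\operatorname{Im}y_n>0$, since otherwise $\Pi_n=0$.

**Decomposing the path.** Call a site $1\le k<n$ *regular* if $V_k\in\mathcal R$, and *big* if $|V_k|>2\theta$. Big sites are irregular, and by (16) they have probability at most $\zeta^8$. Declare site $n$ big and irregular. We distinguish three kinds of sites:

- A *bad run* is a maximal interval of irregular sites containing a big site.
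- The *walls* are site $0$ and the regular sites adjacent to bad runs.
- All other sites are *quiet*.

Fix the positions of the bad runs. We bound this event by the product event that the walls other than $0$ are regular, the quiet sites are not big, and each bad run consists of irregular sites with at least one big site.

**Integrating the walls.** The product $\chi=\prod_{k<n}(1-y_k)$ is a tridiagonal determinant, so it is affine in each $V_k$. It does not vanish when all $\operatorname{Im}V_k\ge0$.

Integrating (9) gives, for $\operatorname{Im}\xi\le0$,
$$\mathbb E\big[|V-\xi|^{-\alpha};V\in\mathcal R\big]\le\frac{C}{(1-\alpha)\zeta}\,|i-\xi|^{-\alpha}.$$
For $|\xi|\ge2$ this follows directly from $\mathcal R\subset\{|z|\le1\}$. We may therefore replace the side terms at the walls other than $0$ by $i$, one at a time, at a cost of $C\zeta^{-3}$ each. Afterwards, every wall has $\operatorname{Im}y_k\ge1$ and $w_k\le1$.

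**A deterministic bound.** Write
$$\Pi_n=w_0\prod_{k=0}^{n-1}\frac{s\,w_{k+1}}{\operatorname{Im}y_k}.$$
Every factor is at most one, by (5). If the sites between two consecutive walls $a<a'$ are quiet, the factors with $a\le k<a'$ have product at most $\prod_{a<k<a'}s|1-y_k|^{-2}$.

On this stretch, $\operatorname{Re}\phi(y_{a'})\le0$. Also, $\operatorname{Re}z\le t<1$ implies $\operatorname{Re}\phi(z)\le\phi(t)$. Hence $\operatorname{Re}y_k\le\bar y_k$, where
$$\bar y_{a'}=0,\qquad \bar y_k=|V_k|+\phi(\bar y_{k+1}).$$
These numbers lie in $[0,C\theta]$, and $\sum\bar y_k\le\sum|V_k|/(1-s-C\theta)$. We conclude that
$$\Pi_n\le\prod_{k\text{ quiet}}s\exp\Big(\frac{2(1+C\theta)}{1-s}|V_k|\Big).$$

**Summing.** Assign one factor $c$ to each of the sites $1,\dots,n$. By (16) and (17), a quiet site contributes at most
$$\vartheta=c\,r^{-\alpha}\exp\big((1+o(1))b\zeta\big)\le e^{-\varepsilon\zeta/2},$$
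where we used $\lambda<(1-\varepsilon)\lambda_*$.

A bad run of length $L$ contributes at most $c^LL\zeta^8q_1^{L-1}$, which sums over $L$ to $O(\zeta^8)$. For the last run the factor $\zeta^8$ is absent. Each bad run is accompanied by at most two walls and one quiet stretch. Therefore
$$\sum_nc^n\,\mathbb E\,\Pi_n^{\alpha/2}\le\frac{C\zeta^{-6}}{1-\vartheta}\sum_{l\ge0}\Big(\frac{C\zeta^{-6}\zeta^8}{1-\vartheta}\Big)^l<\infty$$
for small $\zeta$. The left side of (18) vanishes, so $\operatorname{Im}y=0$ almost surely. ∎

### B. Above the transition

We prove Theorem 1(2). Let $\zeta>0$ be small with $\lambda>(1+\varepsilon)\lambda_*$. By (17),
$$\log(c/r)+b\zeta\ge\varepsilon\zeta/2.\tag{19}$$
Suppose, for a contradiction, that $y$ is almost surely real.

**Normalized imaginary parts.** Divide all the variables $\operatorname{Im}y_v(\zeta+i\eta)$ by a common upper $(1-q)/2$ quantile of their law. Let $\eta\downarrow0$ along a subsequence. Jointly with $T$, we obtain a limit in law $(\iota_v)$ with values in $[0,\infty]$.

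The decorated subtrees of the children remain independent copies of the whole. By (4) and the choice of quantile,
$$\iota_v\ge\phi'(y_j)\,\iota_j\ \text{ for each child }j,\qquad \mathbb P(\iota_o>1)\le\frac{1-q}2\le\mathbb P(\iota_o\ge1).\tag{20}$$

It suffices to prove $\mathbb P(\iota_o=\infty)>0$. Indeed, $x=\mathbb P(\iota_o<\infty)$ satisfies $x\le e^{c(x-1)}$. So $x<1$ forces $x\le q$, contradicting (20).

**A lower density bound.** There is $c_1>0$, depending on $\zeta$, such that
$$\mathbb P(y\in B,\ \iota_o\ge s/2)\ge c_1|B|\qquad\text{for Borel }B\subset[(1-s)/4,\,1].\tag{21}$$
To see this, give the root three groups of children.

- One child has $\iota\ge1$ and $|y|\le2\theta$. This has positive probability by (16) and (20), and it ensures $\iota_o\ge s/2$.
- A bounded number of further children contribute a sum whose law dominates a multiple of Lebesgue measure on an interval of length $2\zeta$ inside $[-C\zeta,C\zeta]$. This follows from Lemma 3(2) by convolution.
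- Finally, add $l$ leaves, each contributing $\phi(\zeta)\in(0,\zeta)$.

For $0\le l\le2/\phi(\zeta)$, the resulting intervals cover $[(1-s)/4,1]$. This proves (21).

**Transmission along calm paths.** Call a side tree *calm* if its value $V$ lies in $[0,2\theta]$ and all children of its root have $|y_j|\le2\theta$. By (16), this has probability $p\ge1-C\zeta^8$, and
$$\mathbb E[V\mid\text{calm}]=\frac\zeta{1-cs}+O(\zeta^2).$$

Consider an orbit $t_j=V_j+\phi(t_{j-1})$ with calm side terms and $t_0\in[0,\frac34(1-s)]$. It stays in that interval, and $t_j\le C\varrho^j+C\theta$ for some $\varrho<1$. Using $\phi(t)=st+O(t^2)$ and $\log\phi'(t)=\log s+2t+O(t^2)$, we obtain
$$\sum_{j<k}\log\phi'(t_j)=k\log s+\frac{2+O(\theta)}{1-s}\sum_{0<j<k}V_j+O(1).$$

Put $\varepsilon'=\varepsilon/10$ and $a_\pm=s\,e^{(2b\pm\varepsilon')\zeta}$. For fixed small $\zeta$, the law of large numbers gives
$$a_-^k\le\prod_{j<k}\phi'(t_j)\le a_+^k\qquad\text{for all }t_0\in[0,\tfrac34(1-s)],\tag{22}$$
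with conditional probability tending to one as $k\to\infty$.

**Amplification near the repelling point.** Let $J=[\frac13(1-s),\frac23(1-s)]$. Consider a path of length $k$ with calm side trees satisfying (22).

By (6), the terminal values $y_k$ that produce $y_0\in J$ form an interval of length at least $|J|a_-^k$. For these values, all of $y_0,\dots,y_k$ lie in $[(1-s)/4,1-s]$, and
$$\prod_{j=1}^k\phi'(y_j)\ge a_+^{-k}.$$

A tree contains at most one such path from the root: at each step, the next vertex is the only child with $|y|>2\theta$. The path formula therefore computes a probability. With (20) and (21), it gives for large $k$
$$\pi_k:=\mathbb P\big(y\in J,\ \iota_o\ge\tfrac s2a_+^{-k}\big)\ge\tfrac12c_1|J|\,(cpa_-)^k.\tag{23}$$

**Bringing the amplification to the root.** Let $n=\lfloor(1-5\varepsilon'\zeta/\log c)k\rfloor$. Since $\log(1/a_-)\ge\frac12\log c$, we have
$$a_-^na_+^{-k}\to\infty.$$

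Let $Z$ count the vertices in generation $n$ with two properties: the subtree satisfies the event in (23), and the path up to the root has calm side trees satisfying (22) for length $n$. If $Z>0$, then $\iota_o\ge\frac s2a_-^na_+^{-k}$.

For large $k$, $\mathbb EZ\ge\frac12(cp)^n\pi_k$. By (19) and (23),
$$\liminf_{k\to\infty}\frac1k\log\mathbb EZ\ge2\big(\log(c/r)+b\zeta\big)-7\varepsilon'\zeta>0.$$

For the second moment, split pairs according to the generation $j$ of their last common ancestor. Drop (22), and drop calmness at that ancestor. This gives
$$\mathbb E[Z(Z-1)]\le\sum_{j=0}^{n-1}(cp)^j\,c^2\,(cp)^{2(n-j-1)}\pi_k^2\le C(\mathbb EZ)^2,$$
because $cp>1$. Thus $\mathbb P(Z>0)$ stays bounded below as $k\to\infty$. Hence $\mathbb P(\iota_o=\infty)>0$, which is the desired contradiction. ∎

### C. The regularizer $r=\sqrt c$

It remains to prove the last assertion of Theorem 2(2). Let $cs=1$, and let $W_v$ be the limit of the branching martingale of the subtree at $v$. Then $W_v=s\sum_jW_j$, and $W=W_o$ has mean one and all moments. Put $\bar W=\min(W,1)$ and
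$$\gamma(\zeta)=\mathbb E\big[W\log|1-y|^2\big].$$

**The function $\gamma$ controls fluctuations.** For $\operatorname{Im}\zeta>0$ and $W_v>0$, define
$$\ell_v=\log(\operatorname{Im}y_v/W_v),\qquad \ell_v'=\ell_v-\log|1-y_v|^2.$$
These are integrable against $W_v$. Equation (4) and the path formula give
$$\mathbb E\sum_jsW_je^{\ell_j'-\ell_o}\le1,\qquad \mathbb E\sum_jsW_j(\ell_j'-\ell_o)=-\gamma.$$
The function $e^x-1-x$ is nonnegative, and is bounded below by a positive constant for $|x|>0.1$. Hence $\gamma\ge0$ and
$$\mathbb E\sum_jW_j\mathbf 1\{|\ell'_j-\ell_o|>0.1\}\le C\gamma.\tag{24}$$

Restricting to roots with two children gives $\mathbb E[\bar W_1\bar W_2;|\ell_1'-\ell_2'|>0.2]\le C\gamma$ for two independent copies. So there is a number $\ell_*$ with
$$\mathbb E[\bar W;|\ell_o'-\ell_*|>0.2]\le C\gamma.$$
On $\{W>0\}$, write $\bar W=\sum_j\bar WsW_j/W$. The $j$th term is at most $\bar W_j$, so (24) also gives $\mathbb E[\bar W;|\ell_o-\ell_*|>0.3]\le C\gamma$. Together,
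$$\mathbb E\big[\bar W;\ |1-y|^2<e^{-1/2}\big]\le C\gamma(\zeta).\tag{25}$$

**The function $\gamma$ is small on the positive axis.** At $\zeta=-t$, in the notation of Sec. III B,
$$\mathbb E[Wa]=m+s\,\mathbb E[Wa/(1+a)].$$
By (8), it follows that $\mathbb E[W\log(1+a)]\sim\mathbb E[Wa]\sim\sqrt{t/(1-s)}$.

The functions $z\mapsto-t^{-1/2}\mathbb E[W\log(1-y(tz))]$ map $\mathbb C\setminus[0,\infty)$ into itself. By Vitali's theorem, locally uniformly on that set,
$$t^{-1/2}\gamma(tz)\to2\operatorname{Re}\sqrt{-z/(1-s)}.$$
This limit vanishes on the positive axis. Since $\gamma$ is nonnegative and harmonic, its Poisson representation gives, for fixed $0<h<1$,
$$\limsup_{\eta\downarrow0}\int_t^{2t}\gamma(x+i\eta)\,dx\le4\int_t^{2t}\gamma(x+iht)\,dx=(O(h)+o(1))\,t^{3/2}.\tag{26}$$
The left side is therefore $o(t^{3/2})$.

**Conclusion.** Consider
$$\Psi(\zeta)=\mathbb E\Big[\bar W\log\frac{3/4-y}{1/4-y}\Big].$$
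Its imaginary part lies in $[0,\pi]$ on the upper half-plane and vanishes on the negative axis.

Suppose that $y$ is almost surely real at almost every small positive $x$. At such points,
$$\operatorname{Im}\Psi(x+i0)\le\pi\,\mathbb E[\bar W;\tfrac14\le y\le\tfrac34].$$
Equations (25) and (26) and Fatou's lemma then give $\int_t^{2t}\operatorname{Im}\Psi(x+i0)\,dx=o(t^{3/2})$. The Herglotz representation yields
$$\Psi(0^-)-\Psi(-t)=\frac t\pi\int_0^\infty\frac{\operatorname{Im}\Psi(x+i0)}{x(x+t)}\,dx=o(\sqrt t).$$

On the other hand, the left side is at least $C^{-1}\mathbb E[\bar W\min(a,1)]$. We have $\mathbb E[Wa]\ge m$. By (8) and Hölder's inequality, the event $\{W>K\}\cup\{a>1\}$ contributes at most $m/2$ to $\mathbb E[Wa]$, for a large constant $K$ and small $t$. Hence $\mathbb E[\bar W\min(a,1)]\ge m/(2K)$, which has order $\sqrt t$. This contradiction completes the proof. ∎

## VI. Conclusion and perspectives

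On the Poisson tree, the bottom of the spectrum of the Bethe Hessian changes at two different values of $r$. At $r=\sqrt c$, the Lifshitz tail gives way to a square-root edge. This is the precise sense in which the regularizer of [1] brings the bulk to zero. The extended states reach zero earlier, at $r=c$, the ferromagnetic transition of the associated Ising model. In between, the mass of $[0,\lambda]$ decays faster than $e^{-C/\lambda}$ for every $C$, which is consistent with the apparent gap in simulations.

Several questions remain open. We have not shown that the singular spectrum below the transition is pure point, nor that there is a single transition point inside the window $(1\pm\varepsilon)\lambda_*$. We have not treated $1<r<\sqrt c$. Finally, our statements about spectral type concern the limiting tree. They do not establish localization or delocalization of individual eigenvectors of a finite graph.
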